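# A Short Proof of the Greedy Guarantee for Promotion Targeting with Customer Trends

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Baardman et al. (2023) show that a greedy algorithm targets promotions near-optimally when purchases spread through a customer network. We give a simpler proof of this guarantee.

**Academic / Practical Relevance:** Most of the original proof bounds how far revenue is from being submodular. It does so in two long term-by-term analyses, which we replace with one short calculation.

**Methodology:** We charge the shipping cost on every unit and refund it on units covered by inventory. Revenue becomes a sum of products and truncations, whose second differences obey two elementary rules.

**Results:** Suppose that base demand depends on promotions only through the customer's current offers, and that shipping costs do not exceed promoted prices. We bound the non-submodularity of revenue by the original constant, with corrections that we show to be necessary. The greedy guarantee follows when revenue is monotone. We also reprove consistency of the unregularized trend estimator, assuming valid instruments, a consistent base model and feasible population first-stage coefficients.

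**Managerial Implications:** A retailer should check the shipping condition and the monotonicity of revenue before relying on the guarantee.

*Key words:* Promotion Targeting, Approximate Submodularity, Greedy Algorithms, Instrumental Variables

## 1. Introduction

A discount offered to one customer has several effects. It lowers a price, moves demand between items, influences the later purchases of other customers, and may cause a stock-out. Baardman et al. (2023), henceforth BBCPP, model all four and select promotions greedily.

We take their main theorem to be the performance guarantee for this algorithm. It consists of a greedy bound for approximately submodular functions (their Theorem 2) and a proof that revenue is such a function (their Theorems 3 and 4). Nearly all the work lies in the second part, and that is the part we simplify. For completeness we also treat their consistency result (Theorem 1). Our theorem numbers match those of their accepted manuscript.

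### 1.1. Contributions

1. *One proof for complements and substitutes.* Under the two model assumptions in Section 3.1, a single estimate gives Theorem 3. Theorem 4 is the case in which its constant vanishes.

2. *Precise statements.* Read literally, the printed Theorem 3 is false. We prove it with the meanings its symbols need in the original argument, and for the pairs of sets that argument treats. The printed Theorems 1 and 4 and Proposition 1 each omit a hypothesis that their proofs use. Appendix C justifies each correction with a counterexample. Theorem 2 needs no correction.

All proofs are self-contained.

### 1.2. Literature Review

The greedy analysis is due to Nemhauser et al. (1978). Additive errors were handled by Krause et al. (2008) and Krause and Cevher (2010), and Ajayi et al. (2019) give refined bounds of this type. Our proof of Theorem 2 is this classical argument, and we claim no novelty for it. Chierichetti et al. (2020) compare several additive notions of approximate submodularity, including the one based on second differences.

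Our two rules are quantitative forms of known closure properties. For products of monotone functions on a lattice, see Topkis (1998). For truncations of monotone submodular functions, see Lovász (1983).

The only earlier proof of Theorems 3 and 4 that we know is that of BBCPP. They also work with second differences, and they subtract the shipping cost from the price in one of their stock-out cases. Our contribution is to make this subtraction globally, so that the closure rules apply to the whole objective.

The proof of Theorem 1 uses the standard basic inequality for least squares (see van de Geer 2000).

## 2. Customer Trend Demand Model

### 2.1. Model Formulation

There are $n$ customers or customer groups, $m$ items and $T$ periods. Given base probabilities $q_{cit}\ge0$, a memory $M\ge1$ and a trend matrix $P=(p_{c'c})\in[0,1]^{n\times n}$, the purchase probabilities satisfy

$$b_{cit}=q_{cit}+\sum_{c'=1}^n p_{c'c}\sum_{t'=\max\{1,t-M\}}^{t-1}b_{c'it'}. \tag{1}$$

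Solving forward in time gives

$$b_{cit}=\sum_{c',t'}g_{c'c}(t-t')\,q_{c'it'}, \tag{2}$$

where $g(k)=0$ for $k<0$, $g(0)$ is the identity matrix, and $g(k)=\sum_{j=1}^M g(k-j)P$ for $k\ge1$. These matrices are nonnegative. Let $\pi^*$ be the largest entry of $g(1),\dots,g(T-1)$, with $\pi^*=0$ if $T=1$.

### 2.2. Trend-Estimation Algorithm

Let $y_{cit}\in[0,1]$ be the observed purchase frequencies. Form matrices with one column per customer and one row for each of the $\nu$ observed pairs $(i,t)$ with $t\ge M+2$:

$$Y=(y_{cit}),\qquad Q=(q_{cit}),\qquad X=\Big(\sum_{j=1}^M y_{c,i,t-j}\Big),\qquad Z=(y_{c,i,t-M-1}).$$

The statistical model is $Y=Q+XP+\epsilon$. All matrix norms are Frobenius norms.

**ALGORITHM 1 (Trend-Estimation, without regularization).** Given an estimate $\hat Q$ of the base model:

1. Choose $\hat W\in[0,M]^{n\times n}$ to minimize $\|X-Z\hat W\|$.
2. Choose $\hat P\in[0,1]^{n\times n}$ to minimize $\|Y-\hat Q-Z\hat W\hat P\|$.

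**2.2.1. Statistical Consistency.** Limits are in probability as $\nu\to\infty$. The instruments are *valid* if $Z^\top\epsilon/\nu\to0$ and if $Z^\top Z/\nu$ and $Z^\top X/\nu$ converge to invertible constant matrices $\Sigma_{zz}$ and $\Sigma_{zx}$. The base model is *consistent* if $Z^\top(\hat Q-Q)/\nu\to0$. This holds whenever its mean absolute error tends to zero.

**THEOREM 1.** *Suppose that the instruments are valid, the base model is consistent, and $W=\Sigma_{zz}^{-1}\Sigma_{zx}$ is feasible in Step 1. Then $\hat P\to P$.*

The proof is in Appendix A. BBCPP analyze Step 1 as an unconstrained regression. Our proof also covers that version, for which feasibility is automatic. With the bounds in place, feasibility cannot be dropped (Example 6).

## 3. Dynamic Promotion Targeting Optimization Problem

### 3.1. Problem Description

A promotion is a triple $u=(c,i,t)$, and a policy $\Phi$ is a set of promotions. The price $r_u(\Phi)$ is $d_i$ if $u\in\Phi$ and $d_i^0$ otherwise. Group $c$ has size $N_c$ and shops at store $\ell(c)$. Store $l$ holds $I_{il}\ge0$ units of item $i$ and ships any further units at cost $s_{il}$ each.

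For $u=(c,i,t)$, write $N_u=N_c$ and $s_u=s_{i\ell(c)}$. Let $E_{il}$ be the set of triples with item $i$ and store $l$, and let $D_{il}=\sum_{u\in E_{il}}N_ub_u$. The retailer maximizes

$$R(\Phi)=\sum_u N_u\,r_u(\Phi)\,b_u(\Phi)-\sum_{i,l}s_{il}\big(D_{il}(\Phi)-I_{il}\big)^+ \tag{3}$$

subject to $|\Phi|\le L$. We use two assumptions of BBCPP. The first belongs to their base model, and the second is used in their Appendix B.2.

- **(A1)** $q_{cit}$ depends on $\Phi$ only through the promotions offered to $c$ in period $t$.
- **(A2)** $0\le s_{il}\le d_i\le d_i^0$ for all $i$ and $l$.

### 3.2. Adaptive-Greedy Algorithm

Let $f$ be a set function on a finite ground set with at least $L$ elements. Write $S+x$ for $S\cup\{x\}$.

**ALGORITHM 2 (Adaptive-Greedy).** Start from $S_0=\emptyset$. For $k=0,\dots,L-1$, set $S_{k+1}=S_k+x$, where $x\notin S_k$ maximizes $f(S_k+x)$.

**DEFINITION 1.** For $C\ge0$, the function $f$ is *$C$-submodular* if

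$$f(B+x)-f(B)\le f(A+x)-f(A)+C$$

whenever $A\subseteq B$ and $x\notin B$. It is *$C$-submodular within range $L$* if this holds whenever, in addition, $|B\setminus A|\le L$.

BBCPP write $x\notin A$. We use the usual condition $x\notin B$, which is equivalent for monotone functions.

**THEOREM 2.** *Let $f$ be nonnegative, monotone and $C$-submodular, or merely $C$-submodular within range $L$. For every $S^*$ with $|S^*|\le L$,*

$$f(S_L)\ge\Big(1-\frac1e\Big)\big(f(S^*)-(L-1)C\big).$$

*In particular, for $L\ge2$,*

$$f(S_L)\ge\Big(1-\frac1e\Big)f(S^*)-LC\Big(1-\frac1{e(L-1)}\Big).$$

The second bound is that of BBCPP. The proof is in Appendix B.1.

To apply the theorem to revenue, we need some notation. Given a policy $\Phi$ and distinct $x,y\notin\Phi$, let $f^\circ,f^x,f^y,f^{xy}$ be the values of $f$ at $\Phi$, $\Phi+x$, $\Phi+y$, $\Phi+x+y$. The second difference of $f$ is

$$\partial f=f^{xy}-f^x-f^y+f^\circ.$$

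Let $C_q$ and $\delta$ be nonnegative numbers such that, for all $u,\Phi,x,y$,

$$\partial q_u\le C_q,\qquad b_u(\Phi)-b_u(\Phi+x)\le\delta. \tag{4}$$

The first condition holds if each $q_u$ is $C_q$-submodular. The second bounds the demand that one promotion can take away. Put $\bar d=\max_i d_i^0$, $N_{\max}=\max_cN_c$, and

$$\kappa=2\bar d\,\delta N_{\max}+m\bar d\,C_q\Big(N_{\max}+(T-1)\pi^*\sum_cN_c\Big)+\delta T\sum_{i,l}s_{il}\sum_{c:\ell(c)=l}N_c. \tag{5}$$

**THEOREM 3.** *Under (A1) and (A2), for all $A\subseteq B$ and $x\notin B$,*

$$R(B+x)-R(B)\le R(A+x)-R(A)+|B\setminus A|\,\kappa.$$

*In particular, $R$ is $C$-submodular within range $L$ with $C=L\kappa$.*

The proof is in Appendix B.2. This is the statement of BBCPP, with the same four terms in $C$, subject to the following corrections.

- *Item index.* Their formula leaves $i$ free. We maximize the price over items and sum the shipping term over items. A maximum in the shipping term would not suffice (Example 1).
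- *Network parameter.* They define $\pi^*$ by path sums, that is, by entries of $P^k$. These equal the propagation coefficients $g(k)$ when $M=1$, but can be too small when $M>1$ (Example 2a).
- *Substitution parameter.* They define $\delta$ by losses in the period of the promotion, but apply it to all periods, as in (4). By (2) and (A1), the definitions agree when $\pi^*\le1$. Otherwise the narrower one can fail (Example 2b).
- *Range.* Their proof treats only $|B\setminus A|\le L$. The constant $L\kappa$ can fail without this restriction (Example 3), and Theorem 2 needs nothing beyond it.

**3.2.1. Submodularity for Complementary Items.** Items are *complementary* if no promotion decreases any base probability.

**THEOREM 4.** *Under (A1) and (A2), if each $q_u$ is submodular and the items are complementary, then $R$ is submodular.*

Combining the theorems gives the guarantee for promotion targeting.

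**PROPOSITION 1.** *Assume (A1) and (A2), and suppose that $R$ is monotone. If $\Phi^*$ is an optimal policy, the greedy policy $\Phi_L$ satisfies*

$$R(\Phi_L)\ge\Big(1-\frac1e\Big)\big(R(\Phi^*)-L(L-1)\kappa\big).$$

*If the hypotheses of Theorem 4 also hold, then $R(\Phi_L)\ge(1-1/e)R(\Phi^*)$.*

Both proofs are in Appendix B.3. Monotonicity is inherited from Theorem 2 and cannot be omitted (Example 5).

## 4. Insights and Discussion

The original proof splits marginal revenue into seven terms according to customer, item and period. It establishes a path formula, estimates four of the terms separately, and treats shipping in four stock-out cases. It then goes through the terms again to allow substitutes.

The split is unnecessary because every sale has the same form, a nonnegative margin times a demand. Stock-outs enter only through an inequality about five real numbers, and the network enters only through the nonnegative coefficients in (2).

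The proof also explains the three summands of (5). The first comes from the two prices that change, the second from the non-submodularity of demand, and the third from substitution at the inventory limit.

## References

Ajayi, T., T. Lee, A. J. Schaefer. 2019. Approximate submodularity and its implications in discrete optimization. arXiv:1901.09209.

Baardman, L., S. Borjian Boroujeni, T. Cohen-Hillel, K. Panchamgam, G. Perakis. 2023. Detecting customer trends for optimal promotion targeting. *Manufacturing & Service Operations Management* **25**(2) 448–467. Accepted manuscript: hdl.handle.net/1721.1/135264.

Chierichetti, F., A. Dasgupta, R. Kumar. 2020. On additive approximate submodularity. arXiv:2010.02912.

Krause, A., V. Cevher. 2010. Submodular dictionary selection for sparse representation. *Proceedings of the 27th International Conference on Machine Learning*.

Krause, A., A. Singh, C. Guestrin. 2008. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research* **9** 235–284.

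Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, 235–257.

Nemhauser, G. L., L. A. Wolsey, M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* **14** 265–294.

Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press.

van de Geer, S. 2000. *Empirical Processes in M-Estimation*. Cambridge University Press.

## Appendix A: Proofs of Section 2

### A.1. Proof of Theorem 1

Suppose that $\hat\theta$ minimizes $\|V-H\hat\theta\|$ over a set containing $\theta$. Expanding $\|V-H\hat\theta\|^2\le\|V-H\theta\|^2$ gives

$$\|H(\hat\theta-\theta)\|^2\le2\big\langle\hat\theta-\theta,\;H^\top(V-H\theta)\big\rangle.$$

By Cauchy–Schwarz,

$$\lambda_{\min}(H^\top H/\nu)\,\|\hat\theta-\theta\|\le2\,\|H^\top(V-H\theta)/\nu\|. \tag{6}$$

First take $(V,H,\theta)=(X,Z,W)$. Then $H^\top H/\nu\to\Sigma_{zz}\succ0$ and $H^\top(V-H\theta)/\nu\to\Sigma_{zx}-\Sigma_{zz}W=0$. By (6), $\hat W\to W$.

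Next take $(V,H,\theta)=(Y-\hat Q,Z\hat W,P)$. Then $H^\top H/\nu\to W^\top\Sigma_{zz}W\succ0$ and $H^\top(V-H\theta)/\nu\to W^\top(\Sigma_{zx}-\Sigma_{zz}W)P=0$. By (6), $\hat P\to P$. $\square$

## Appendix B: Proofs of Section 3

### B.1. Proof of Theorem 2

Let $\tau=f(S^*)-(L-1)C$. Since $f\ge0$, we may assume $\tau>0$. Fix $k<L$ and let $\gamma=f(S_{k+1})-f(S_k)\ge0$.

Add the elements of $S^*\setminus S_k$ to $S_k$ one at a time. The first gains at most $\gamma$, each later one gains at most $\gamma+C$, and the final value is at least $f(S^*)$. Hence $\tau\le f(S_k)+L\gamma$, that is,

$$\tau-f(S_{k+1})\le(1-1/L)\big(\tau-f(S_k)\big).$$

Iterating gives $\tau-f(S_L)\le(1-1/L)^L\tau\le\tau/e$. The second bound follows because $L-1\le L-\frac{L}{e(L-1)}$ for $L\ge2$. $\square$

### B.2. Proof of Theorem 3

Fix $\Phi$ and distinct $x,y\notin\Phi$. It suffices to show $\partial R\le\kappa$, since the theorem then follows by adding the elements of $B\setminus A$ to $A$ one at a time.

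**LEMMA 1.** *Let $w,b,D$ be set functions with $\partial w=0$, and let $I$ be a constant. Then*

$$\partial(wb)=w^\circ\,\partial b+(w^x-w^\circ)(b^{xy}-b^x)+(w^y-w^\circ)(b^{xy}-b^y), \tag{7}$$

$$\partial\min\{D,I\}\le\max\{\partial D,\;D^\circ-D^x,\;D^\circ-D^y,\;0\}. \tag{8}$$

*Proof.* For (7), substitute $w^{xy}=w^x+w^y-w^\circ$. For (8), put $h=\min\{D,I\}$. The sum $h^x+h^y$ equals one of

$$D^x+D^y,\qquad D^x+I,\qquad D^y+I,\qquad 2I,$$

while $h^\circ+h^{xy}$ is at most each of

$$D^\circ+D^{xy},\qquad D^\circ+I,\qquad D^\circ+I,\qquad 2I.$$

Subtract the matching entries. $\square$

Let $w_u=r_u-s_u$, which is nonnegative by (A2). Since $(D-I)^+=D-\min\{D,I\}$,

$$R=\sum_uN_uw_ub_u+\sum_{i,l}s_{il}\min\{D_{il},I_{il}\}. \tag{9}$$

Write $x=(c_x,i_x,t_x)$. By (A1), $\partial q_{cit}=0$ unless $(c,t)=(c_x,t_x)$. So for $u=(c,i,t)$, equation (2) gives

$$\partial b_u\le K_u:=C_q\,g_{c_xc}(t-t_x).$$

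These bounds are nonnegative and satisfy

$$\sum_uN_uK_u\le mC_q\Big(N_{\max}+(T-1)\pi^*\sum_cN_c\Big). \tag{10}$$

The margin $w_u$ changes only when $u$ itself is added, and it then falls by a fixed amount in $[0,\bar d]$. In particular $\partial w_u=0$. Lemma 1 and (4) now give

$$\partial(w_ub_u)\le w_u^\circ K_u+\bar d\,\delta\,\mathbf 1[u\in\{x,y\}],\qquad \partial\min\{D_{il},I_{il}\}\le\sum_{u\in E_{il}}N_u(K_u+\delta).$$

Insert these in (9), and use $w_u^\circ+s_u=r_u^\circ\le\bar d$ and (10):

$$\partial R\le2\bar d\,\delta N_{\max}+\bar d\sum_uN_uK_u+\delta\sum_uN_us_u\le\kappa.\qquad\square$$

### B.3. Proofs of Theorem 4 and Proposition 1

Under the hypotheses of Theorem 4, every $b_u$ is nondecreasing by (2). We may therefore take $C_q=\delta=0$, and Theorem 3 applies with $\kappa=0$.

For Proposition 1, identity (9) shows that $R\ge0$. Apply Theorem 2 with $C=L\kappa$. $\square$

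## Appendix C: Supplementary Material

The following examples show that the corrections and hypotheses above are needed. The proofs do not use them.

Examples 1–5 have one customer with $N_1=1$, one store, prices $d_i^0=1$ and $d_i=1/2$, and a fixed $L\ge2$. We omit the customer and store indices, and also the period when $T=1$. Unspecified base probabilities, inventories and shipping costs are zero. Second differences of $R$ are taken at $\Phi=\emptyset$.

**Example 1 (the sum over items).** Let $T=1$, and let $x,y$ promote items 1 and 2. For $i\ge3$, set $I_i=s_i=1/2$ and

$$q_i=\tfrac12\big(1+\mathbf 1[x\in\Phi]-\mathbf 1[y\in\Phi]\big).$$

Then $C_q=0$, $\delta=1/2$ and $\partial R=(m-2)/4$. With only one item in the shipping term, the constant would be at most $5L/4$, which is too small for large $m$.

**Example 2 (propagation).** Let $m=M=2$, $p_{11}=1$ and $T\ge2$. The coefficients $g(k)$ are Fibonacci numbers, whereas every path sum equals 1. Put $\eta=1/g(T-1)$, which decays exponentially in $T$.

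(a) Let $x,y$ be the two promotions of period 1, and let $q_{11}=\eta\,\mathbf 1[x,y\in\Phi]$. Then $\delta=0$, $C_q=\eta$ and $\partial R\ge1$. Using path sums for $\pi^*$ would give the constant $2LT\eta$, which tends to zero.

(b) Let $x$ promote item 1 in period $T$, let $y$ promote item 2 in period 1, and let $q_{11}=\eta\,\mathbf 1[y\notin\Phi]$. Then $C_q=0$ and $\partial R=1/2$. Using same-period losses for $\delta$ would give the constant $2L\eta$, which tends to zero.

**Example 3 (the range).** Let $T=1$, let $x$ promote item 1, and let $q_1=1-|\Phi\setminus\{x\}|/(m-1)$. The gain from $x$ is $-1/2$ at the empty policy and $0$ when all other promotions are present. However, $L\kappa=2L/(m-1)$ tends to zero as $m$ grows.

**Example 4 (shipping costs).** Let $T=1$ and $m=3$, and let $x,y$ promote items 1 and 2. Set $q_3=\mathbf 1[\Phi\cap\{x,y\}\ne\emptyset]$ and $s_3=2$. Base demand is monotone and submodular, but $\partial R=1$. Thus Theorems 3 and 4 fail without (A2).

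**Example 5 (monotonicity).** Let $T=1$, $m=L$ and $q_i\equiv1$, so that $\kappa=0$. Algorithm 2 promotes every item and earns $L/2$. The empty policy earns $L$, and $1/2<1-1/e$. Since every promotion loses revenue, the inequality of Theorem 3 would also fail here if $x\in B\setminus A$ were allowed.

**Example 6 (first-stage feasibility).** Take one customer group, $M=1$, three periods per item, $p_{11}=1/2$, $\epsilon=0$ and $\hat Q=Q$. Give item $i$ the base probabilities $a_i(1/4,\,3/8,\,0)$, where $a_i$ alternates between $1/2$ and $1$. Its observed frequencies are $a_i(1/4,\,1/2,\,1/4)$. Hence $X=2Z$ and $Y-Q=Z$, and the instrument is valid. The first-stage bound forces $\hat W=1$, so $\hat p_{11}=1\ne p_{11}$ at every sample size.
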